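# Smoothed Analysis of the Simplex Method with Sparse Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spielman and Teng proved that a simplex method takes polynomially many pivots in expectation once Gaussian noise is added to every entry of the constraints. We prove a version of their theorem for sparse noise. Let $M$ be an $m\times d$ constraint matrix with $m\ge d$ and $d$ large, and add a standard Gaussian to each entry independently with probability $p$. Suppose that $\Gamma\ge pm$ bounds the $\ell_1$ norms of the rows and columns of $M$, and that $pd\ge\log^{30}(m+\Gamma)$. Then for every fixed right-hand side, the projection of the feasible region onto a fixed plane has at most
$$\Gamma^{O(\log d/\log(pd))}$$
vertices in expectation, and a shadow vertex method solves the perturbed program in that many expected pivots. For $m=2d$ and $\Gamma\ge(pd)^3$, the exponent in the vertex bound is optimal up to a constant factor.

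## 1. Introduction

Consider the linear program
$$\text{maximize } c\cdot x\quad\text{subject to } Ax\le b,\qquad A\in\mathbb R^{m\times d}.$$
The *shadow* of its feasible region on a plane $W$ is the orthogonal projection of that region onto $W$. The shadow vertex simplex method walks along the boundary of such a shadow. In the worst case a shadow has exponentially many vertices [Gol83], but Spielman and Teng [ST04] showed that noise destroys these examples:

**Theorem 1.1** (Spielman–Teng). *Let $m>d\ge3$, let $\bar A$ have rows of Euclidean norm at most 1, and let $N$ have i.i.d. standard Gaussian entries. For any fixed plane, the expected number of vertices of the shadow of $\{x:(\bar A+\sigma N)x\le\mathbf 1\}$ is bounded by a polynomial in $m$, $d$ and $1/\sigma$.*

The resulting pivot bound was improved in [Ver09, DH20, HLZ23], and Bach and Huiberts [BH25] reached $O(\sigma^{-1/2}d^{11/4}\log^{7/4}m)$. All of these results perturb every entry, although practical linear programs are very sparse.

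Spielman and Teng pointed out this weakness and proposed perturbing only the nonzero entries. Bach, Black, Huiberts and Kafer [BBHK25] observe that the Klee–Minty cube survives such noise, and report that no other sparse model has been proposed. They perturb the right-hand side instead, as Kelner and Spielman did [KS06]. Shadow bounds of that kind need a random objective and depend on the width or roundness of the feasible region.

For square matrices, sparse noise is better understood. Zeng [Zen22], building on Basak and Rudelson [BR17], bounded the least singular value of a sparse complex Gaussian matrix. Pointing to [ST04], he asked what happens when a regularizing perturbation is sparse, and showed that the answer must depend on the matrix being perturbed. Shah, Srivastava and Zeng [SSZ24] later proved that sparse noise regularizes singular values and eigenvectors. We answer the corresponding question for shadows of linear programs.

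Fix $M\in\mathbb R^{m\times d}$ and put
$$A=M+N,\qquad N_{ij}=\delta_{ij}\xi_{ij},$$
where the $\delta_{ij}$ are Bernoulli with mean $p$, the $\xi_{ij}$ are real standard Gaussians, and all are independent. Let $\|M\|_{rc}$ be the largest $\ell_1$ norm of a row or column of $M$. We assume
$$m\ge d,\qquad \Gamma\ge\max(\|M\|_{rc},\,pm),\qquad pd\ge\log^{30}(m+\Gamma),\tag{1}$$
and write
$$h=\frac{\log d}{\log(pd)}.$$

**Theorem 1.2.** *There is an absolute constant $C$ such that, under (1) and for sufficiently large $d$, the following holds for every $b\in\mathbb R^m$ and every plane $W\subset\mathbb R^d$:*
$$\mathbb E\big[\text{number of vertices of the shadow of }\{x:Ax\le b\}\text{ on }W\big]\le\Gamma^{Ch}.$$

Neither $b$ nor $W$ is perturbed, and there is no restriction on the size of $b$.

**Theorem 1.3.** *There is a randomized shadow vertex simplex method with the following property. Under (1), for sufficiently large $d$ and any fixed $b$ and $c$, it solves $\max\{c\cdot x:Ax\le b\}$, or reports infeasibility or unboundedness, in at most $\Gamma^{Ch}$ expected pivots. The method is given $p$ and $\Gamma$ and uses exact arithmetic.*

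The exponent in Theorem 1.2 has the right order.

**Theorem 1.4.** *Let $m=2d$, $\Gamma\ge(pd)^3$ and $pd\ge\log^{30}(m+\Gamma)$, with $d$ sufficiently large. There exist $M$ with $\|M\|_{rc}\le\Gamma$, a vector $b$ and a plane $W$ for which the shadow has at least $\Gamma^{h/30}$ vertices with probability at least $1/2$.*

For a program with matrix $\bar A+\sigma N$, take $M=\bar A/\sigma$. Here are three special cases.

1. Let $p=d^{\delta-1}$ with $\delta\in(0,1)$ fixed, as in [Zen22]. Then $h=1/\delta$. If $m$ and $\|\bar A\|_{rc}/\sigma$ are polynomial in $d$, so is the expected number of pivots.
2. Let $m=O(d)$, let $\|\bar A\|_{rc}/\sigma$ be polylogarithmic in $d$, and let $pd=\log^{31}d$. The expected number of pivots is again polynomial, and only $O(d\log^{31}d)$ entries are perturbed on average.
3. Let $m=2d$, $\Gamma=d^3$ and $pd\ge\log^{31}d$. The worst expected shadow size is $d^{\Theta(h)}$. It is polynomial if and only if $pd\ge d^{\Omega(1)}$.

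Our constant $C$ is large, and for $p=1$ the earlier bounds are far better. Every row is subject to noise in our model, including rows that express sign constraints. Section 10 shows that these rows cannot be exempted.

## 2. Proof Overview

Let $a_i$ be the $i$-th row of $A$. A *basis* is a set $B$ of $d$ rows for which $A_B$ is invertible. Put $x_B=A_B^{-1}b_B$, and call $b_i-a_i\cdot x_B$ the *slack* of row $i$. Given a subspace $W$, we call $B$ a *shadow basis* if

- every row outside $B$ has positive slack, and
- $A^Ty\in W$ for some multiplier vector $y$ that is positive on $B$ and zero elsewhere.

In this case $x_B$ is the unique maximizer of the objective $A^Ty$. Hence distinct shadow bases give distinct vertices of the shadow. Let $S$ be the number of shadow bases.

**Theorem 2.1.** *Assume (1), with the exponent 30 weakened to 25, and let $\dim W\le3$. For sufficiently large $d$ and every $b$, we have $\mathbb ES\le\Gamma^{Ch}$.*

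These assumptions are in force through Section 9.1. Put
$$D=\lfloor(pd)^{1/12}\rfloor,\qquad \ell=\lfloor d/D^3\rfloor.$$
Let $x_k^*$ be the $k$-th largest absolute value of a coordinate of $x$, or 0 if $x$ has fewer than $k$ coordinates. A shadow basis is *good* if $x_B$ has no zero coordinate and every slack outside $B$ exceeds $2m^{-3}(x_B)^*_\ell$. Let $S_{\rm good}$ count the good bases. Most of the work goes into the following estimate.

**Theorem 2.2.** *For $4\Gamma\le G\le4\Gamma+2m$,*
$$\big\|S_{\rm good}\,\mathbf 1[\|A\|_{rc}\le G]\big\|_{L^2}\le G^{Ch}.$$

Section 9 removes the restrictions on the norm and the slacks, and then derives Theorems 1.2 and 1.3. Passing to bases with large slacks is an idea from the dense setting [HLZ23, BH25].

### 2.1. Gaps and Compressible Vectors

If a few coordinates of $x$ dominate, most rows of $N$ miss them and $Nx$ carries little randomness. Put $\rho=G^{-5}$. We say that $x$ has a *gap at $k$* if
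$$x_k^*>0\quad\text{and}\quad x^*_{Dk+1}\le\rho\,x_k^*.$$
Vectors with a gap are our compressible vectors. Similar decompositions appear in [BR17, LLTTY19].

### 2.2. Theorem 2.2 Proof Overview

We first show that gaps in a vertex or in its multiplier vector are rare (Section 5). For vertices, the reason is that a row which is likely to be nearly tight also has a fair chance of being violated.

Next we condition on the columns and rows above the gaps, rescale, and round the remaining right-hand side and objective. Good bases with the same rounding give well-separated, nearly optimal points of a single linear program. It therefore suffices to show that the nearly optimal set of a fixed program is unlikely to extend in many directions. Section 6 treats compressible directions and Section 7 treats the others. Section 8 combines these estimates.

## 3. Notation

| Symbol | Meaning |
|---|---|
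| $h,\Gamma$ | As in Section 1 |
| $D,\ell,G,\rho$ | As in Section 2 |
| $\Lambda$ | $\log(m+\Gamma)$ |
| $k_0$ | $\lfloor d/D^6\rfloor$ |
| $H$ | $\lceil\log d/\log D\rceil$ |
| $\eta,\ \tau,\ \varepsilon$ | $G^{-3},\ \rho^H,\ \tau^{100}$ |
| $p_k$ | $1-(1-p)^k$ |
| $\pi_V$ | Orthogonal projection onto $V$ |

Row $i$ *touches* a set $J$ of columns if $\delta_{ij}=1$ for some $j\in J$. A vector indexed by a subset is extended by zeros when necessary. The letter $C$ denotes absolute constants, and $d$ is always sufficiently large. For each value of $(\delta_{ij})$ our events are semialgebraic, and all choices are made by fixed measurable rules.

We have $12h\le H\le14h$, $D/\Lambda^2\to\infty$, and $\Gamma^h\ge(pm)^h=d(m/d)^h\ge m$. Consequently
$$\tau\le(mG)^{-30},\qquad \log(1/\varepsilon)=O(\Lambda^2)=o(D),\qquad \binom md\le\Big(\frac{em}d\Big)^d\le G^d.\tag{2}$$
We will often use the first inequality to absorb small powers of $m$ and $G$ into $1/\tau$. Since $p_k\ge\frac12\min(1,pk)$ and $p\ell\ge D^9/2$, we also have
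$$p_kd\ge D^3k/2\quad(k\le\ell),\qquad p_k\ell\ge D^3k/2\quad(k\le k_0).\tag{3}$$

## 4. Preliminaries

**Lemma 4.1.** *If $1\le a\le a'\le d$, $x_a^*>0$, and $x$ has no gap in $[a,a')$, then $x^*_{a'}\ge\tau x_a^*$.*

*Proof.* Starting from $a$, iterate $k\mapsto Dk+1$ until $k\ge a'$. This takes at most $H$ steps, and each step loses at most a factor $\rho$ in $x_k^*$. ∎

Call $A$, or a submatrix of it, *regular* if its norm $\|\cdot\|_{rc}$ is at most $G$ and every set of at least $k_0/3$ columns is touched by all but at most $\ell/8$ rows. Submatrices of a regular matrix are regular.

**Lemma 4.2.** *We have $\mathbb P[\|N\|_{rc}>t]\le2me^{2pm-t}$. The second condition in the definition of regularity fails for $A$ with probability at most $G^{-2d}$.*

*Proof.* Since $\mathbb Ee^{|\xi_{ij}|}<3$, we have $\mathbb Ee^{|N_{ij}|}\le e^{2p}$. Markov's inequality, applied to each row and column, gives the first claim. For the second, $pk_0\ell\ge D^3d/2$, so a union bound gives
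$$2^dm^\ell e^{-pk_0\ell/24}\le\exp(2d\Lambda-D^3d/48)\le G^{-2d}.\qquad∎$$

The next lemma compares being nearly tight with being violated.

**Lemma 4.3** (Row Bound). *Let $u_k^*\ge1$ and $Z=\sum_jN_{1j}u_j$. For $\mu\in\mathbb R$ and $t\ge10$,*
$$\mathbb P\big[|Z-\mu|\le t^{-3}\big]\le\Big(\frac{3(1-p_k)}{p_k}+\frac8{t^2}\Big)\,\mathbb P\big[Z>\mu+t^{-3}\big]+e^{-t^2/2}.$$

*Proof.* Condition on all terms except those of the $k$ largest coordinates of $u$, and absorb them into $\mu$. Then $Z=0$ with probability $1-p_k$. Otherwise $Z$ is a mixture of centered Gaussians with standard deviations $\nu\ge1$.

The atom contributes only if $|\mu|\le t^{-3}$. In that case $\mathbb P[Z>\mu+t^{-3}]\ge p_k/3$, which accounts for the first term.

For a Gaussian component, put $a=(\mu+t^{-3})/\nu$. It suffices to bound $\mathbb P[a-2t^{-3}\le\xi\le a]$ for a standard Gaussian $\xi$. If $|a|>t+1$, this is at most $e^{-t^2/2}$. Otherwise the density of $\xi$ varies by a factor less than 4 on $[a-2t^{-3},a+t^{-1}]$, so the probability is at most $8t^{-2}\,\mathbb P[\xi>a]$. ∎

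Compressible vectors can have coordinates of very different sizes, so ordinary nets are too large. We replace them by points determined by a few constraints, in the manner of Clarkson and Shor [CS89]. Given a list of hyperplanes in $\mathbb R^n$, a *candidate* is the point of least norm in a nonempty intersection of at most $n$ of them.

**Lemma 4.4.** *For a list of at most $4m$ hyperplanes, there are at most $m^{2n}$ ways to specify a candidate. Every nonempty polyhedron cut out by closed half-spaces of these hyperplanes contains a candidate.*

*Proof.* There are at most $(4m+1)^n$ choices. A minimal face of the polyhedron is an affine subspace, equal to the intersection of at most $n$ of the hyperplanes. ∎

Finally, we need a multidimensional isolation lemma. It is related to the winner gap bounds of [BV06], and its proof is a packing argument of the kind used in [ELR70]. A *$\theta$-maximizer* of $g$ on $P$ is a point $x\in P$ with $g\cdot x\ge g\cdot x'-\theta$ for all $x'\in P$.

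**Lemma 4.5** (Isolation). *Let $P\subset[-1,1]^d$ be a polytope and let $J$ be a set of $n$ coordinates. Let $g$ be a random vector which is fixed outside $J$, and suppose $g_J$ has density at most $\phi^n$. Call $g$ flat if there are $x_0,v_1,\dots,v_n$ such that*

- *$|\det((v_1)_J,\dots,(v_n)_J)|\ge\nu$, and*
- *every point $x_0+\sum t_av_a$ with all $|t_a|\le2$ is a $\theta$-maximizer of $g$ on $P$.*

*Then $\mathbb P[g\text{ is flat}]\le(4\phi\theta)^n/\nu^2$.*

*Proof.* For each flat value $g$, choose such vectors and put
$$\Pi(g)=\Big\{\big(x_0+\sum t_av_a\big)_J:\ |t_a|\le1\Big\}\subset[-1,1]^J.$$
This set has volume at least $2^n\nu$, so a maximal disjoint family of such sets has at most $1/\nu$ members.

For any flat $g$, the set $\Pi(g)$ meets some member $\Pi(g')$. Let $v'_a$ be the vectors chosen for $g'$. There are points $x,x'$ with $x_J=x'_J$ such that $x$ is a $\theta$-maximizer of $g$ and each $x'\pm v'_a$ is a $\theta$-maximizer of $g'$. Thus
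$$g\cdot(x'\pm v'_a-x)\le\theta,\qquad g'\cdot(x'\pm v'_a-x)\ge-\theta.$$
Since $g-g'$ is supported on $J$, subtraction gives $|(g-g')\cdot v'_a|\le2\theta$ for all $a$. For each member of the family, this confines $g_J$ to a set of volume at most $(4\theta)^n/\nu$. ∎

## 5. Compressible Vertices and Multipliers

Let $1\le k\le\ell$.

- For a set $K$ of $Dk$ columns, $\mathcal E_K$ is the event that there exist $u\in\mathbb R^K$ and $\lambda\in\mathbb R$ such that $u_k^*\ge1$, all coordinates of $Au-\lambda b$ are at most $\eta$, and at least $d$ of them are at least $-\eta$.
- For a set $I$ of $Dk$ rows, $\mathcal F_I$ is the event that there exist $u\in\mathbb R^I$ and $w\in W$ such that $u_k^*\ge1$ and $\|A^Tu-w\|_\infty\le\eta$.

The first event depends only on the columns in $K$, and the second only on the rows in $I$.

**Lemma 5.1.** $\mathbb P[\mathcal E_K]\le e^{-D^2k}$.

*Proof.* Given a witness, record $k$ coordinates with $|u_j|\ge1$, their signs, and $d$ rows with $(Au-\lambda b)_i\ge-\eta$. The conditions then become linear inequalities in $(u,\lambda)$. By Lemma 4.4, some candidate for the hyperplanes
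$$u_j=\pm1,\qquad (Au-\lambda b)_i=\pm\eta$$
is also a witness. There are at most $m^{4Dk}$ ways to specify it.

Fix one, and condition on the at most $Dk+1\le d/2$ rows that it uses. Then $(u,\lambda)$ is fixed, and we may assume $u_k^*\ge1$. The other rows remain independent. Put $\kappa=p_k/4$ and give each of them the weight
$$w_i=\begin{cases}0&\text{if }(Au-\lambda b)_i>\eta,\\ 1+\kappa&\text{if }|(Au-\lambda b)_i|\le\eta,\\ 1&\text{otherwise.}\end{cases}$$
Since $\kappa(3/p_k+8G^{-2})\le1$, Lemma 4.3 with $t=G$ gives $\mathbb Ew_i\le1+e^{-G^2/2}\le1+1/m$. So $\mathbb E\prod w_i\le e$. If the candidate is a witness, then $\prod w_i\ge(1+\kappa)^{d/2}$. Markov's inequality and (3) give
$$\mathbb P[\mathcal E_K]\le m^{4Dk}\,e^{1-p_kd/16}\le\exp(4Dk\Lambda+1-D^3k/32)\le e^{-D^2k}.\qquad∎$$

**Lemma 5.2.** *We have $\mathbb P[\mathcal F_I]\le e^{-D^2k}$. Moreover, the union of the events $\mathcal F_I$ with $\ell/2<|I|\le D\ell$ has probability at most $G^{-2d}$.*

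*Proof.* As before, we may take the witness $(u,w)$ to be one of at most $m^{4Dk}$ candidates. Condition on the at most $Dk+3\le d/10$ columns that it uses.

In any other column $j$, with probability at least $p_k$ there is a noisy entry in a row with $|u_i|\ge1$. Given such a pattern, $(A^Tu-w)_j$ is Gaussian with variance at least 1, and lies in $[-\eta,\eta]$ with probability at most $\eta$. Hence
$$\mathbb P[\mathcal F_I]\le m^{4Dk}(1-p_k+\eta p_k)^{0.9d}.$$
The first claim follows from (3).

If $Dk>\ell/2$, then $pk\ge D^8/4$ and so $1-p_k\le\eta$. As $D\ell\Lambda=o(d)$, the union has probability at most $\ell m^{5D\ell}(2\eta)^{0.9d}\le G^{-2d}$. ∎

## 6. Compressible Directions

In this section and the next, $A=M+N$ stands for the submatrix on any fixed sets of rows and columns. All parameters keep their values, so $m$ and $d$ are now upper bounds for the dimensions.

Fix vectors $\beta$ and $\gamma$, and put $s(x)=\beta-Ax$. A *certificate* is a vector $y$, indexed by the rows, such that
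$$0\le y_i\le1\ \text{ for all }i,\qquad y_i\ge\tau\ \text{ for at least }\ell/2\text{ rows},\qquad \|A^Ty-\gamma\|_\infty\le\varepsilon.$$
Its nearly optimal set is the polytope
$$X(y)=\{x:\ \|x\|_\infty\le1,\ s(x)\ge0,\ y\cdot s(x)\le6m\varepsilon\}.$$

**Theorem 6.1.** *Let $1\le k\le k_0$. The following event has probability at most $e^{-Dk}$: the matrix $A$ is regular, and there are a certificate $y$ and vectors $x_0,v$ such that $x_0\pm v\in X(y)$, $v$ has a gap at $k$, and $v_k^*\ge\tau^5$.*

Put $T=D^2k$, and note that $T\le\ell/4$. We need two lemmas. The first says that moving along $v$ changes almost every row touching its large coordinates.

**Lemma 6.2.** *The following event has probability at most $\frac12e^{-Dk}$: the matrix $A$ is regular, and there is a vector $v$ with a gap at $k$ such that more than $T$ rows touch the set $J$ of its $k$ largest coordinates and satisfy $|a_i\cdot v|\le\eta v_k^*/2$.*

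*Proof.* Let $K\supset J$ index the $Dk$ largest coordinates of $v$, and put $u=v_K/v_k^*$. Then $|u_j|\ge1$ on $J$, and the rows in question satisfy $|a_i\cdot u|\le\eta/2+G\rho\le\eta$. By Lemma 4.4 we may replace $u$ by a candidate with these two properties. There are at most $m^{4Dk}$ ways to specify $J$, $K$ and the candidate.

Condition on the at most $Dk\le T/2$ rows used by the candidate. Each other row independently touches $J$ and satisfies $|a_i\cdot u|\le\eta$ with probability at most $pk\eta$. Since $pm\eta\le G^{-2}$, the probability that at least $T/2$ rows do so is at most $(2e\,mpk\eta/T)^{T/2}\le e^{-T/2}$. Finally, $m^{4Dk}e^{-D^2k/2}\le\frac12e^{-Dk}$. ∎

The second lemma says that a certificate cannot avoid these rows. The difficulty is that the certificate depends on the noise. We deal with this by exposing the rows that the noise relaxes and keeping hidden the rows that it tightens.

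**Lemma 6.3.** *The following event has probability at most $\frac12e^{-Dk}$: the matrix $A$ is regular, and there are a certificate $y$, a point $x\in X(y)$, a set $J$ of $k$ columns and a set $R$ of at most $T$ rows such that*

- *$|x_j|\ge\tau^6$ for all $j\in J$, and*
- *$y_i\le\varepsilon\tau^{-7}$ for every row $i\notin R$ that touches $J$.*

*Proof.* Round $x_J$ away from zero to a vector $z\in(\varepsilon\mathbb Z)^J$. The number of possible triples $(J,R,z)$ is at most
$$m^k(m+1)^T(3/\varepsilon)^k=\exp(O(D^2k\Lambda)).$$
Fix one. Define
$$Z_i=\begin{cases}(Nz)_i&i\notin R,\\0&i\in R,\end{cases}\qquad Q=\{i:Z_i<0\},\qquad \beta'=\beta-Az+Z.$$
Condition on the columns outside $J$, the rows in $R$, and the set $Q$. This determines $\beta'$. The variables $Z_i$ for $i\notin R\cup Q$ remain independent. They are nonnegative, and each is at least $\tau^6$ with conditional probability at least $p_k\,\mathbb P[\xi\ge1]\ge p_k/7$.

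Let $\mathcal Y$ be the set of vectors $y'$ with coordinates in $[0,1]$ that vanish on $Q$, have at least $\ell/2$ coordinates of size at least $\tau$, and satisfy
$$\|(A^Ty'-\gamma)_{J^c}\|_\infty\le\varepsilon\tau^{-8}.$$
This compact set is determined by the conditioning. If it is nonempty, choose $y^0\in\mathcal Y$ minimizing $\beta'\cdot y'$. Then $y^0$ is also determined by the conditioning.

Suppose the event occurs with our triple. Obtain $\tilde y$ from $y$ by zeroing the coordinates outside $R$ whose rows touch $J$. This changes each coordinate of $A^Ty$ by at most $G\varepsilon\tau^{-7}$, and it preserves all coordinates of size at least $\tau$. Therefore
$$\tilde y\in\mathcal Y,\qquad \tilde y\cdot Z=0,\qquad \tilde y\cdot s(x)\le6m\varepsilon.$$
We have $s(x)=\beta'-Z-A(x_J-z)-Ax_{J^c}$. So every $y'\in\mathcal Y$ satisfies
$$\big|y'\cdot s(x)-(y'\cdot\beta'-y'\cdot Z-\gamma\cdot x_{J^c})\big|\le mG\varepsilon+d\varepsilon\tau^{-8}\le\varepsilon\tau^{-9}.$$
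Apply this to $y^0$ and to $\tilde y$, and use $y^0\cdot s(x)\ge0$ and the minimality of $y^0$:
$$y^0\cdot Z\ \le\ \tilde y\cdot\beta'-\gamma\cdot x_{J^c}+\varepsilon\tau^{-9}\ \le\ 6m\varepsilon+2\varepsilon\tau^{-9}\ <\ \tau^7.$$

Every term of $y^0\cdot Z$ is nonnegative, since $y^0$ vanishes on $Q$. At least $\ell/4$ rows outside $R\cup Q$ have $y_i^0\ge\tau$, and all of them must have $Z_i<\tau^6$. By (3), this has conditional probability at most
$$(1-p_k/7)^{\ell/4}\le e^{-D^3k/56}.$$
A union bound over the triples finishes the proof. ∎

*Proof of Theorem 6.1.* Suppose the event of the theorem occurs and that of Lemma 6.2 does not. Let $J$ index the $k$ largest coordinates of $v$. Since $s(x_0\pm v)\ge0$, all but at most $T$ rows touching $J$ satisfy
$$s_i(x_0)\ge|a_i\cdot v|>\eta\tau^5/2\ge\tau^6.$$
As $x_0\in X(y)$, these rows have $y_i\le6m\varepsilon\tau^{-6}\le\varepsilon\tau^{-7}$.

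For each $j\in J$, the set of $t$ with $|(x_0+tv)_j|<\tau^6$ has length at most $2\tau$. Since $k\tau<1$, some $t\in[-1,1]$ avoids all these sets. Then $x=x_0+tv$ is a witness for the event of Lemma 6.3. ∎

## 7. Incompressible Directions

Let $r(\beta,\gamma)$ be the largest dimension of a Euclidean ball of radius $\tau^3$ contained in $X(y)$ for some certificate $y$. Set it to 0 if there is no such ball.

**Theorem 7.1.** *For every integer $r\ge4$,*
$$\mathbb P[r(\beta,\gamma)=r\text{ and }A\text{ is regular}]\le\tau^{7r}.$$

*Proof.* On this event, choose a certificate $y$, a point $x_0$ and an $r$-dimensional subspace $V$ such that $X(y)$ contains the ball of radius $\tau^3$ about $x_0$ in $x_0+V$. Call a column $j$ *heavy* for a subspace $V'$ if $\|\pi_{V'}e_j\|_2\ge\tau^2$. We show that each of the two cases below has probability at most $\tau^{8r}$.

**Case 1: some $V'\subset V$ of dimension $r'\ge r/2$ has fewer than $k_0$ heavy columns.**

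The numbers $\|\pi_{V'}e_j\|_2^2$ lie in $[0,1]$ and sum to $r'$, so at least $r'$ of them are at least $1/d$. With probability at least $1/2$, a standard Gaussian vector $g$ in $V'$ satisfies
$$\|g\|_2\le2\sqrt d\qquad\text{and}\qquad |g_j|\ge\frac{\|\pi_{V'}e_j\|_2}{4d}\ \text{ for all }j.$$
Normalizing such a vector gives a unit vector $v\in V'$ with
$$v^*_{r'}\ge\frac1{8d^2}\ge\tau,\qquad v^*_{k_0}<\tau^2.$$
By Lemma 4.1, $v$ has a gap in $[r',k_0)$, and the first such gap $k$ satisfies $v_k^*\ge\tau^2$. Thus $\tau^3v$ is a witness for Theorem 6.1. By (2), this case has probability at most $\sum_{k\ge r/2}e^{-Dk}\le\tau^{8r}$.

**Case 2: every $V'\subset V$ of dimension at least $r/2$ has at least $k_0$ heavy columns.**

Put $n=\lfloor r/4\rfloor$. We will choose $n$ triples $(i_a,j_a,j'_a)$, each consisting of a row and two of its noisy columns. Guessing the multiplier of a row will cost a factor $1/\varepsilon$, while its two noisy entries will gain nearly $\varepsilon^2$.

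At step $a$, let $V_a$ consist of the vectors in $V$ that vanish on all columns chosen so far. Then $\dim V_a\ge r/2+2$. Put $w_j=\pi_{V_a}e_j$. Form a graph on the heavy columns of $V_a$ by joining $j$ and $j'$ when the angle between the lines $\mathbb Rw_j$ and $\mathbb Rw_{j'}$ is at most $\tau^2/d$.

No column in the component of $j$ is heavy for $V_a\cap w_j^\perp$. That subspace has at least $k_0$ heavy columns, and they are all heavy for $V_a$. So every component omits at least $k_0$ vertices. We can therefore divide the components into two groups with at least $k_0/3$ vertices each. Indeed, either one component is that large, or we may collect components until their total first reaches $k_0/3$.

At least $\ell/2$ rows have $y_i\ge\tau$. By regularity one of them, $i_a$, touches both groups, say at $j_a$ and $j'_a$. The parallelogram spanned by $w_{j_a}$ and $w_{j'_a}$ has area at least $\tau^4\sin(\tau^2/d)\ge\tau^7$.

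Let $I$ be the set of chosen rows and $J$ the set of chosen columns. Rows may repeat, but the $2n$ columns are distinct, because a chosen column has $w_j=0$ at later steps. By Gram–Schmidt, the vectors $\pi_Ve_j$ for $j\in J$ span a parallelepiped of volume at least $\tau^{7n}$. Take an orthonormal basis of their span and multiply it by $\tau^4$. The resulting vectors $v_1,\dots,v_{2n}$ satisfy
$$|\det((v_1)_J,\dots,(v_{2n})_J)|\ge\tau^{15n},\qquad x_0+\sum t_av_a\in X(y)\ \text{ whenever all }|t_a|\le2.\tag{4}$$

For $i\in I$, round $y_i$ up to a multiple $\hat y_i$ of $\varepsilon$. Define
$$g=\gamma-\sum_{i\in I}\hat y_ia_i,\qquad P=\{x:\ \|x\|_\infty\le1,\ s_i(x)\ge0\text{ for all }i\notin I\}.$$
Then $\|g-\sum_{i\notin I}y_ia_i\|_\infty\le2G\varepsilon$. For $x\in X(y)\subset P$ and $x'\in P$, it follows that
$$g\cdot(x'-x)\le\sum_{i\notin I}y_i\big(s_i(x)-s_i(x')\big)+4dG\varepsilon\le6m\varepsilon+4dG\varepsilon\le\frac{\varepsilon}{4\tau}.$$
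Together with (4), this shows that $g$ is flat in the sense of Lemma 4.5, with $\theta=\varepsilon/(4\tau)$ and $\nu=\tau^{15n}$.

There are at most $m^{3n}(2/\varepsilon)^n\le(\varepsilon\tau)^{-n}$ choices for the triples and the numbers $\hat y_i\ge\tau$. Fix one choice. Condition on all the $\delta_{ij}$, which must equal 1 at the $2n$ chosen positions, and on all the $\xi_{ij}$ outside those positions. Then $P$ and $g_{J^c}$ are fixed, and the coordinates of $g_J$ are independent Gaussians with standard deviations at least $\tau$. By Lemma 4.5, Case 2 has probability at most
$$(\varepsilon\tau)^{-n}\,(\varepsilon\tau^{-2})^{2n}\,\tau^{-30n}=\tau^{65n}\le\tau^{8r}.\qquad∎$$

Let $Y(\beta,\gamma)$ be the largest size of a $\tau^2$-separated subset of $X(y)$, in Euclidean distance, over all certificates $y$. Set it to 0 if there is no certificate or if $A$ is not regular.

**Corollary 7.2.** $\|Y(\beta,\gamma)\|_{L^2}\le\tau^{-10}$.

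*Proof.* Write $r=r(\beta,\gamma)$. By John's theorem, applied in the affine hull, a nonempty $X(y)$ contains an ellipsoid whose dilation by $d$ about its center contains $X(y)$. At most $r$ semiaxes have length at least $\tau^3$. Project onto the span of these axes. Distances in $X(y)$ decrease by at most $2d\tau^3\le\tau^2/2$, and the image lies in a ball of radius $\sqrt d$. A volume comparison gives
$$Y\le(1+4\sqrt d/\tau^2)^r\le\tau^{-3r}.$$
By Theorem 7.1, $\mathbb EY^2\le\tau^{-18}+\sum_{r\ge4}\tau^{r}\le\tau^{-20}$. ∎

## 8. Proof of Theorem 2.2

We return to the full matrix $A$. There are at most $G^d$ bases. Hence the two events of probability at most $G^{-2d}$ in Lemmas 4.2 and 5.2 contribute at most 2 to the $L^2$ norm. We may therefore work on the event that $A$ is regular and no $\mathcal F_I$ with $\ell/2<|I|\le D\ell$ occurs.

**Removing the large coordinates.** Let $B$ be a good basis. Put $x=x_B$, and choose a multiplier vector $y$ for it, with $c=A^Ty\in W$. Let $k$ and $k'$ be the largest gaps in $[1,\ell]$ of $x$ and of $y$, taking 0 if there is none. Let $K$ index the $Dk$ largest coordinates of $x$, and let $I\subset B$ index the $Dk'$ largest coordinates of $y$.

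Since $G\rho\le\eta$, the pair $(x_K/x_k^*,\,1/x_k^*)$ is a witness for $\mathcal E_K$ when $k\ge1$. Likewise $(y_I/y^*_{k'},\,c/y^*_{k'})$ is a witness for $\mathcal F_I$ when $k'\ge1$. In particular $|I|\le\ell/2$. We let $\mathcal E_\emptyset$ and $\mathcal F_\emptyset$ be the sure event.

Delete the rows $I$ and the columns $K$ to obtain a submatrix $A'$. Both $x$ and $y$ have $d>D\ell$ nonzero coordinates, so we can define
$$x'=\frac{x_{K^c}}{x^*_{Dk+1}},\qquad y'=\frac{y_{I^c}}{y^*_{Dk'+1}},\qquad \beta^0=\frac{(b-Ax_K)_{I^c}}{x^*_{Dk+1}},\qquad \gamma^0=\frac{(c-A^Ty_I)_{K^c}}{y^*_{Dk'+1}}.$$
Lemma 4.1 gives $x_\ell^*\ge\tau x^*_{Dk+1}$ and $y^*_\ell\ge\tau y^*_{Dk'+1}$. (The first inequality is trivial if $Dk+1>\ell$.) Consequently:

- $\|x'\|_\infty\le1$;
- $y'$ has coordinates in $[0,1]$, at least $\ell/2$ of them are at least $\tau$, and $A'^Ty'=\gamma^0$;
- $\beta^0-A'x'$ vanishes on $B\setminus I$ and is at least $\tau/m^3$ outside $B$.

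**Rounding.** Truncate each coordinate of $\beta^0$ and $\gamma^0$ to $[-2G,2G]$, and then round it up to a multiple of $\varepsilon$. Call the results $\beta$ and $\gamma$. Since $\|A'x'\|_\infty\le G$ and $\|\gamma^0\|_\infty\le G$, the vector $y'$ is a certificate for $(A',\beta,\gamma)$. Moreover $s(x')=\beta-A'x'$ satisfies
$$0\le s_i(x')\le\varepsilon\quad(i\in B\setminus I),\qquad s_i(x')\ge\tau/m^3\quad(i\notin B).\tag{5}$$

Suppose good bases $B_1,B_2$ give the same data $(K,I,\beta,\gamma)$, with rescaled vectors $(x'_1,y'_1)$ and $(x'_2,y'_2)$. Then
$$y'_1\cdot s(x'_2)+y'_2\cdot s(x'_1)=y'_1\cdot s(x'_1)+y'_2\cdot s(x'_2)+(y'_1-y'_2)\cdot A'(x'_1-x'_2)\le2m\varepsilon+4d\varepsilon.$$
Both terms on the left are nonnegative, so $x'_2\in X(y'_1)$. If $B_1\ne B_2$, apply (5) to a row in $B_1\setminus B_2$ to get
$$\|x'_1-x'_2\|_2\ge(\tau/m^3-\varepsilon)/G\ge\tau^2.$$
Hence at most $Y(\beta,\gamma)$ good bases give these data, where $Y$ refers to $A'$.

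**Counting the data.** Fix $K$ and $I$, and condition on those columns and rows. This decides $\mathcal E_K$ and $\mathcal F_I$, and leaves the law of $A'$ unchanged. It also confines $\beta^0$ and $\gamma^0$ to fixed subspaces of dimensions at most $|K|+1$ and $|I|+3$.

The rounding of a vector is determined by the signs of at most $5mG/\varepsilon$ affine functions. On an $n$-dimensional space, $q$ affine functions have at most $(2q+1)^n$ sign patterns. So $(\beta,\gamma)$ belongs to a list of at most $\varepsilon^{-2(|K|+|I|+4)}$ pairs, and this list is determined by the conditioning.

By Corollary 7.2 and the triangle inequality in $L^2$, the number of good bases giving $(K,I)$ has $L^2$ norm at most
$$\mathbb P[\mathcal E_K\cap\mathcal F_I]^{1/2}\ \varepsilon^{-2(|K|+|I|+4)}\ \tau^{-10}.$$
Lemmas 5.1 and 5.2 give $\mathbb P[\mathcal E_K\cap\mathcal F_I]\le e^{-D^2(k+k')/2}$. Summing over $K$ and $I$ and using (2),
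$$\big\|S_{\rm good}\mathbf 1[\|A\|_{rc}\le G]\big\|_{L^2}\le2+\varepsilon^{-8}\tau^{-10}\Big(\sum_{k\ge0}(m\varepsilon^{-2})^{Dk}e^{-D^2k/4}\Big)^2\le\varepsilon^{-9}.$$
Finally, $\varepsilon^{-9}=G^{4500H}\le G^{Ch}$. ∎

## 9. Shadow and Pivot Bounds

### 9.1. Proof of Theorem 2.1

We first remove the norm bound. Apply Theorem 2.2 with $G_1=4\Gamma$ and $G_2=4\Gamma+2m$. Lemma 4.2, the Cauchy–Schwarz inequality and the trivial bound $S_{\rm good}\le2^m$ give
$$\mathbb ES_{\rm good}\le G_1^{Ch}+G_2^{Ch}(2me^{-\Gamma})^{1/2}+2^m\cdot2me^{-2m}.$$
The last two terms are at most 1, since $h\log G_2=O(\Lambda^2)$ and $\Gamma\ge\Lambda^{25}$.

It remains to compare $S$ with $S_{\rm good}$. By Fubini's theorem, for almost every $b$ it is almost sure that no $x_B$ has a zero coordinate. Being a shadow basis is an open condition on $b$. By Fatou's lemma, it therefore suffices to treat such $b$.

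Fix $B$ and condition on $A_B$. We may assume that $A_B$ is invertible and admits a multiplier vector. For $i\notin B$, let $f_i$ be the probability that row $i$ has positive slack, and let $g_i$ be the probability that its slack exceeds $2m^{-3}(x_B)^*_\ell$. Apply Lemma 4.3 with $u=-x_B/(x_B)^*_\ell$, $k=\ell$ and $t=m$. Since $1-p_\ell\le e^{-p\ell}\le m^{-3}$, we obtain
$$f_i-g_i\le g_i/m+e^{-m^2/2}.$$
The rows are independent, and this inequality implies $\prod f_i\le e\prod g_i+2em\,e^{-m^2/2}$. Taking expectations and summing over at most $2^m$ sets $B$ gives $\mathbb ES\le e\,\mathbb ES_{\rm good}+1$. ∎

### 9.2. Proof of Theorem 1.2

Sparse noise can leave a program unbounded or degenerate, so we add a box and break ties. Let $N_0$ be an independent $2d\times d$ noise matrix with the same $p$. Condition it on $\|N_0\|_{rc}\le10\Gamma$, which has probability at least $1/2$ by Lemma 4.2. Put
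$$A_0=100\,\Gamma\begin{pmatrix}\mathrm{Id}\\-\mathrm{Id}\end{pmatrix}+N_0.$$
Since $\max_i(A_0x)_i\ge90\Gamma\|x\|_\infty$, the box $\{A_0x\le\omega\mathbf 1\}$ is bounded.

Stack $A_0$ on any fixed subset of the rows of $A$. Before the conditioning, the result satisfies the hypotheses of Theorem 2.1 with $201\Gamma$ in place of $\Gamma$. So for every fixed right-hand side and every fixed subspace of dimension at most 3, the stacked system has
$$\mathbb ES\le2(201\Gamma)^{Ch}.\tag{6}$$

For $\zeta>0$, add $\zeta^i$ to the right-hand side of the $i$-th row of the stacked system, and put $w(\zeta)=(\zeta,\dots,\zeta^d)$. A nonzero polynomial has finitely many roots. So for fixed data and small $\zeta$, no point has $d+1$ tight constraints. Likewise, for any fixed $c$ and small $\zeta$, the vector $c+w(\zeta)$ is not in the span of $d-1$ rows. An optimal basis for this objective then has positive slacks and positive multipliers.

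For each vertex $z$ of the shadow of $\{Ax\le b\}$, choose $c_z\in W$ whose unique maximizer over the shadow is $z$. For large $\omega$, the box contains a feasible preimage of every such $z$. As $\zeta\to0$, the projection of the maximizer of $c_z+w(\zeta)$ over the stacked system tends to $z$, by compactness. Thus distinct vertices give distinct shadow bases for $W+\mathbb Rw(\zeta)$.

The number of vertices is therefore at most $\liminf_{\omega\to\infty}\liminf_{\zeta\to0}S$. Fatou's lemma and (6) complete the proof. ∎

### 9.3. Proof of Theorem 1.3

We add the constraints one at a time, following Adler, Karp and Shamir [AKS87]. Use the stacked system above with $\omega=1/\zeta$. Treat $\zeta$ as a formal infinitesimal, as in the lexicographic rule. Each run then agrees with the run for all sufficiently small real $\zeta$.

Let $P_k$ be the polytope defined by the box and the first $k$ constraints, and put $c_0=\mathbf 1+w(\zeta)$. The first $d$ rows of $A_0$ equal $100\Gamma(\mathrm{Id}+E)$ with $\|E\|_{rc}\le1/10$. A Neumann series shows that they form a feasible basis of $P_0$ with positive multipliers for $c_0$. The method starts there.

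Suppose we have the vertex of $P_k$ maximizing $c_0$. If it satisfies the next constraint, keep it. Otherwise follow the maximizer of $c_0-ta_{k+1}$ on $P_k$ as $t$ increases from 0. This path ends at a minimizer of $a_{k+1}\cdot x$, so if it never enters $P_{k+1}$, then $P_{k+1}$ is empty. If it does enter, the first point of entry is a vertex of $P_{k+1}$ maximizing $c_0$. After reaching $P_m$, follow the maximizer of $c_0+tc$ as $t\to\infty$.

By Farkas' lemma, $P_m$ is empty exactly when the original program is infeasible. Otherwise, consider the multipliers for $c$ at the final basis.

- If a box row has a positive multiplier, the optimal value tends to infinity as $\zeta\to0$. The original dual is then infeasible, so the program is unbounded.
- If not, the multipliers are feasible for the original dual. Delete the positive powers of $\zeta$ from the final vertex. For small $\zeta$ the result is feasible and complementary to these multipliers, and hence optimal.

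For small $\zeta$, no point has $d+1$ tight constraints. Also $c_0$ is not in the span of any $d-1$ vectors taken from the stacked rows and $c$. So along each path at most one multiplier vanishes at a time, and none vanishes identically. Every basis on the path in $P_k$ is therefore a shadow basis for $\mathrm{span}(c_0,a_{k+1})$, or for $\mathrm{span}(c_0,c)$ when $k=m$.

This subspace is independent of the rows defining $P_k$. By (6) and Fatou's lemma, the expected number of pivots is at most $(m+1)\big(1+2(201\Gamma)^{Ch}\big)$. Since $m\le\Gamma^h$, the theorem follows. ∎

## 10. Discussion on the Exponent

Zeng's example [Zen22, Section 10] shows that when an entry receives no noise, the perturbation may act on it only at second order. To prove Theorem 1.4, we hide a Klee–Minty cube [KM72] in a block on which the noise acts only at order about $h/2$. For dense noise, a lower bound based on a perturbation-resistant polytope was given in [HLZ23].

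*Proof of Theorem 1.4.* Put $n=\lfloor h\log\Gamma/20\rfloor$. Then $2\le n\le\Lambda^2\le d^{1/15}$. Write $x=(u,z)$, where $u=(u_1,\dots,u_n)$ and $z=(z_{n+1},\dots,z_d)$, and set $u_{n+1}=0$. Let $Mx\le b$ be $\Gamma/8$ times the system
$$\pm u_k-3u_{k+1}\le12^{-k}\quad(k\le n),\qquad z_j\le0\quad(j>n),\qquad 0\le1\quad(d-n\text{ times}).$$
There are $2d$ rows, and $\|M\|_{rc}\le\Gamma$. Let $W$ be spanned by $e_1$ and
$$c^0=-2(e_2+\dots+e_n)+(e_{n+1}+\dots+e_d).$$
In the scale of the displayed system the noise is $E=8N/\Gamma$. By Lemma 4.2, with probability $1-o(1)$,
$$\|E\|_{rc}\le80pd/\Gamma\le\Gamma^{-1/2}.$$

For $\chi\in\{\pm1\}^n$, let $B_\chi$ consist of the cube rows with signs $\chi_k$ and all the rows $z_j\le0$. We show that with probability $1-o(1)$ every $B_\chi$ is a shadow basis. This suffices, since $2^n\ge\Gamma^{h/30}$.

**The effective noise.** Split the first $d+n$ rows of $E$ into blocks $E_{11},E_{12},E_{21},E_{22}$, where the index 1 refers to the cube rows or to the variables $u$. When the rows $z_j\le0$ are tight, $z=-(\mathrm{Id}+E_{22})^{-1}E_{21}u$. So the cube rows are perturbed by
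$$F=E_{11}-\sum_{t\ge0}E_{12}(-E_{22})^tE_{21}.$$
A term with at most $h/2$ factors can be nonzero only if there is a path of $t\le h/2$ noisy entries from a cube row to a cube column, through distinct indices greater than $n$. The expected number of such paths is at most
$$\sum_{t\le h/2}2n^2d^{t-1}p^t\le4n^2/\sqrt d=o(1).$$
If there are none, then $\|F\|_{\infty\to\infty}\le2\Gamma^{-h/4}\le100^{-n}$.

**The slacks.** Without noise, the cube rows of $B_\chi$ give $\chi_ku_k=12^{-k}+3u_{k+1}$. Backward induction shows that
$$\tfrac12\,12^{-k}\le\chi_ku_k\le2\cdot12^{-k}.$$
The opposite row has slack $2\chi_ku_k\ge12^{-n}$.

The inverse of this triangular system has $\infty\to\infty$ norm at most $3^n$. Adding $F$ therefore keeps it invertible and moves $u$ by at most $0.03^n$ in the maximum norm. Each slack changes by at most $5\cdot0.03^n<12^{-n}$. Finally $\|x\|_\infty\le1$, so the last $d-n$ rows also have positive slack.

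**The multipliers.** Index the rows of $B=B_\chi$ by $1,\dots,d$. Consider the equations
$$y_{k-1}=\frac{2+\chi_ky_k+(E_B^Ty)_k}3\quad(2\le k\le n),\qquad y_n=1,\qquad y_j=1-(E_B^Ty)_j\quad(j>n).$$
On the cube $[0.1,1.5]^d$ we have $\|E_B^Ty\|_\infty\le0.2$, so the right-hand sides map this cube into itself. Brouwer's theorem gives a positive solution. The equations say that $(8/\Gamma)A_B^Ty$ agrees with $c^0$ outside the first coordinate. Hence $A_B^Ty\in W$. ∎

*Remark.* Suppose the rows $z_j\le0$ are exempt from noise. Then $F=E_{11}$. For small $p$, take $n=\lfloor p^{-1/2}/4\rfloor$ instead. This block vanishes with probability at least $7/8$, and the same proof gives $2^n$ shadow vertices. So Theorem 1.2 fails if sign constraints are left unperturbed.

Two questions remain open. We have not optimized the power of the logarithm in (1), and we do not know whether a constant multiple of $\log(m+\Gamma)$ noisy entries per row is enough. Also, Theorem 1.4 concerns a fixed shadow and does not rule out other pivot rules:

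> Does some simplex method take polynomially many expected pivots when polylogarithmically many random entries per row receive noise of inverse polynomial size?
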